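\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Rd}{\mathbb R^d}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\rmd}{\mathrm d}
\newcommand{\Cpl}{\mathrm{Cpl}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}

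\begin{document}

\title{Schrödinger--Bass bridges over a general reference diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Schrödinger--Bass problem has been solved for a Brownian reference, where translation invariance reduces it to the heat equation. We solve it for running costs $L(t,x,a)+\frac\beta2|b-\sigma(t,x)|^2$, where $L$ is a smooth Lagrangian of quadratic growth, strictly convex in the drift $a$, and $\sigma$ is an invertible local volatility. We need neither convexity in $x$, nor uniform ellipticity, nor any restriction on $\beta>0$.

For all marginals with finite second moments, the dynamic problem, its weak transport formulation and its dual have the same value and are uniquely attained. The optimal semimartingale is the image of an auxiliary diffusion under gradients of convex functions, which solve a quasilinear parabolic equation. If the coefficients do not depend on the state, the max--min formula of the Brownian case persists as well. This contains the main theorem of Hasenbichler, Pammer and Thonhauser as the case $L=\frac12|a|^2$, $\sigma=I_d$.
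\end{abstract}

\maketitle

\section{Introduction}

In semimartingale transport one joins two probability measures by an Itô process whose coefficients minimize a running cost. The theory goes back to Mikami and Thieullen \cite{MT} for controlled drift and to Tan and Touzi \cite{TT} for controlled drift and volatility. In applications such as model calibration \cite{GL}, the cost measures the distance to a reference model, whose coefficients usually depend on the state. General duality theorems cover many such costs, but they say little about dual optimizers, uniqueness, or the form of the optimal process. We answer these questions for a quadratic penalty on the volatility.

\subsection{The Schrödinger--Bass problem}

Fix $\beta>0$ and smooth functions $L:[0,1]\times\Rd\times\Rd\to[0,\infty)$ and $\sigma:[0,1]\times\Rd\to\R^{d\times d}$. For $\mu,\nu\in\cP_2(\Rd)$ we consider
\begin{equation}\label{eq:SB}\tag{SB}
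V(\mu,\nu):=\inf_{\substack{X_0\sim\mu,\ X_1\sim\nu\\ \rmd X_t=a_t\rmd t+b_t\rmd B_t}}
\E\int_0^1 \Bigl(L(t,X_t,a_t)+\frac\beta2|b_t-\sigma(t,X_t)|^2\Bigr)\rmd t .
\end{equation}
The infimum runs over \emph{admissible} processes: $B$ is a Brownian motion on some filtered probability space, and $a,b$ are progressive with $\E\int(|a|^2+|b|^2)\,\rmd t<\infty$. Throughout the paper we assume that, for some constant $\Lambda$,
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $\nabla_a^2L\succ0$, \ $|a|^2\le\Lambda(1+|x|^2+L)$, \ and \ $L+|\nabla_xL|+|\nabla_x^2L|\le\Lambda(1+|x|^2+|a|^2)$;
\item\label{A2} $\sigma(t,x)$ is invertible for all $(t,x)$, and $|\nabla_x\sigma|+|\nabla^2_x\sigma|\le\Lambda$.
\end{enumerate}

The guiding example is a reference diffusion $\rmd X_t=m(t,X_t)\rmd t+\sigma(t,X_t)\rmd B_t$ with a state cost $U\ge0$, for which
\[
L(t,x,a)=\tfrac12\bigl|\sigma(t,x)^{-1}(a-m(t,x))\bigr|^2+U(t,x).
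\]
Under \ref{A2}, this satisfies \ref{A1} if $\sigma$, $\sigma^{-1}$, $\nabla_xm$, $\nabla_x^2m$ and $\nabla_x^2U$ are bounded.

We refer to $L=\frac12|a|^2$, $\sigma=I_d$ as the \emph{Brownian case}. It was proposed in \cite{PDE,Light} as a link between the Schrödinger bridge \cite{Leonard} and the martingale Benamou--Brenier problem \cite{BBHK}. Hasenbichler, Pammer and Thonhauser \cite[Theorem~3.1]{HPT} solved it for every $\beta>0$, and Henry-Labordère, Loeper, Mazhar, Pham and Touzi \cite{HLMPT} did so independently for $\beta>1$. Both works rest on an explicit formula for the dual value function, composed of two infimal convolutions and a Gaussian convolution. No such formula is available for \eqref{eq:SB}.

\subsection{Main results}

Put $q_\beta:=\frac\beta2|\cdot|^2$, and call $f:\Rd\to[-\infty,\infty)$ \emph{$\beta$-semiconcave} if $q_\beta-f$ is proper, convex and lower semicontinuous. Let $C(x,\eta):=V(\delta_x,\eta)$ and, for $t<1$,
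\[
Q_tf(x):=\sup_{X_t=x}\E\Bigl[f(X_1)-\int_t^1\Bigl(L(r,X_r,a_r)+\frac\beta2|b_r-\sigma(r,X_r)|^2\Bigr)\rmd r\Bigr],
\]
where $X$ is admissible on $[t,1]$. Theorem~\ref{thm:main} states that $C$ is a continuous, strictly convex weak transport cost in the sense of \cite{GRST}, and that
\begin{align}
V(\mu,\nu)&=\min_{\pi\in\Cpl(\mu,\nu)}\int C(x,\pi_x)\,\mu(\rmd x)\label{eq:SBw}\tag{SBw}\\
&=\max_{\substack{f\in L^1(\nu)\\ \beta\text{-semiconcave}}}\Bigl\{\int f\,\rmd\nu-\int Q_0f\,\rmd\mu\Bigr\}.\label{eq:SBd}\tag{SBd}
\end{align}
The problems \eqref{eq:SB}, \eqref{eq:SBw} and \eqref{eq:SBd} all have optimizers, and these are essentially unique.

Suppose now that $L$ and $\sigma$ do not depend on $x$. Let $V_{\rm drift}(\alpha,\rho)$ be the infimum of $\E\int_0^1L(t,a_t)\,\rmd t$ over all processes $\rmd Y_t=a_t\rmd t+\sigma(t)\rmd B_t$ with $Y_0\sim\alpha$ and $Y_1\sim\rho$. Then, again with unique optimizers,
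\begin{equation}\label{eq:SBv}\tag{SBv}
V(\mu,\nu)=\max_{\alpha\in\cP_2(\Rd)}\Bigl\{-\frac\beta2\mathcal W_2^2(\mu,\alpha)+\min_{\rho\in\cP_2(\Rd)}\Bigl\{V_{\rm drift}(\alpha,\rho)+\frac\beta2\mathcal W_2^2(\rho,\nu)\Bigr\}\Bigr\}.
\end{equation}
The inner minimum is read as an infimum for non-optimal $\alpha$. Thus the deconvolution formula of \cite{HPT} does not depend on the drift cost being an entropy. This is the only part of the theorem that we do not extend to state-dependent coefficients.

\subsection{The Schrödinger--Bass system}

To a $\beta$-semiconcave $f$ we attach
\begin{equation}\label{eq:vwh}
v_1:=q_1-\tfrac1\beta f,\qquad v_t:=q_1-\tfrac1\beta Q_tf\quad(t<1),\qquad w_t:=v_t^*,\qquad h_t:=\beta w_t-q_\beta,
\end{equation}
and the open set $D$ of all points of $(0,1)\times\Rd$ near which $w$ is bounded. Let
\[
H(t,x,p):=\sup_a\{p\cdot a-L(t,x,a)\},\qquad A:=\sigma\sigma^T .
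\]
If $Q_0f$ is finite, then $h$ is smooth on $D$ and solves
\begin{equation}\label{eq:S1}
\partial_th+\tfrac12A(t,x):\nabla^2h+H(t,x,\nabla h)=0,\qquad\text{where }x=y+\tfrac1\beta\nabla h_t(y)=\nabla w_t(y).
\end{equation}
This is the Bellman equation of the problem with uncontrolled volatility, except that its coefficients are evaluated at a shifted point.

For the dual optimizer, the bridge is $X_t=\nabla w_t(Y_t)$. Its coefficients are
\begin{equation}\label{eq:S2}
a_t=\nabla_pH\bigl(t,X_t,\nabla h_t(Y_t)\bigr),\qquad b_t=\bigl(I_d+\tfrac1\beta\nabla^2h_t(Y_t)\bigr)\sigma(t,X_t),
\end{equation}
and the auxiliary process $Y$ starts at $\nabla v_0(X_0)$, stays in $D$, and solves
\begin{equation}\label{eq:S3}
\rmd Y_t=\Bigl(a_t+\tfrac1\beta\nabla_xH\bigl(t,X_t,\nabla h_t(Y_t)\bigr)+\tfrac1{2\beta}\nabla_xA(t,X_t):\nabla^2h_t(Y_t)\Bigr)\rmd t+\sigma(t,X_t)\,\rmd B_t .
\end{equation}
In the Brownian case the shift has no effect, $e^h$ solves the backward heat equation, and we recover the system of \cite{HPT,HLMPT}; see Remark~\ref{rem:brownian}.

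\subsection{An Ornstein--Uhlenbeck reference: an illustration}

Let $\sigma=I_d$ and $L=\frac12|a+\kappa x|^2$ with $\kappa>0$. With $\theta:=1-2\kappa/\beta$, equations \eqref{eq:S1} and \eqref{eq:S3} become
\[
\partial_th+\tfrac12\Delta h-\kappa y\cdot\nabla h+\tfrac\theta2|\nabla h|^2=0,\qquad
\rmd Y_t=\bigl(-\kappa Y_t+\theta\nabla h_t(Y_t)\bigr)\rmd t+\rmd B_t .
\]
For $\beta>2\kappa$ the picture resembles the Brownian one, and $e^{\theta h}$ solves the backward Ornstein--Uhlenbeck equation. At $\beta=2\kappa$ the process $Y$ is the uncontrolled reference diffusion. Any two laws in $\cP_2(\Rd)$, in convex order or not, are then optimally joined by a construction of Bass type. For $\beta<2\kappa$ the nonlinearity is concave, so the equation for $h$ no longer has the convex Hamiltonian behind \eqref{eq:SBv}. Our theorem covers all three regimes.

\subsection{Related literature}

The closest works are \cite{HPT,HLMPT}. The general existence and duality theorems of Tan and Touzi \cite{TT}, Hou and Liu \cite{HL}, and Hernández and Tangpi \cite{HT} allow state dependence. They require bounded characteristics or a cost that is superlinear in $bb^T$, which excludes \eqref{eq:SB}; the Schrödinger--Bass example in \cite{HT} accordingly carries the exponent $2+\eps$. At the exponent $2$, existence fails without a nondegeneracy assumption (Example~\ref{ex:degenerate}). Calibration under partial marginal constraints is studied in \cite{CCLR}, and Marini \cite{Marini} treats a static martingale problem with a state-dependent reference kernel.

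Our proof uses several known ideas. The relaxation is in the spirit of Meyer and Zheng \cite{MZ}. Duality is obtained from the Fenchel--Moreau theorem as in \cite{MT,TT,HLMPT}, and continuity of the value by the time change of \cite[Lemma~4.1]{HLMPT}. The passage to the conjugate $w$ is taken from the Brownian case \cite{PDE,HLMPT,HPT}. Legendre transforms also serve to prove regularity in market impact models \cite{Loeper} and in utility maximization \cite{FGG}. The process $Y$ is an adjoint process in the sense of Bismut \cite{Bismut}. The use of Krylov--Safonov estimates for weak uniqueness at a singularity is familiar from \cite{CEF}.

The main new step is Lemma~\ref{lem:confine}. Under \ref{A1} and \ref{A2} alone we do not know that $w$ is finite everywhere, and a relaxed optimizer could jump when $Y$ reaches the boundary of $D$. We show that $Y$ never does, by a stochastic analogue of Jacobi's argument on conjugate points. Reaching the boundary would force $\nabla^2w_t(Y_t)$ to explode, which a differential inequality for $\det(I_d+\nabla^2w)$ forbids.

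\subsection{Organization of the paper}

Section~\ref{sec:relaxed} proves attainment and duality for a relaxation of \eqref{eq:SB}. Section~\ref{sec:pde} establishes the regularity of $w$. In Section~\ref{sec:main} we state and prove the main theorem. A compactness argument is postponed to Appendix~\ref{sec:aux}.

\subsection{Notation}

\begin{itemize}[leftmargin=*]
\item $\cP_2(\Rd)$ is the set of laws with finite second moment, with the Wasserstein distance $\mathcal W_2$. A coupling $\pi\in\Cpl(\mu,\nu)$ is disintegrated as $\mu(\rmd x)\pi_x(\rmd z)$.
\item For matrices, $b:b':=\tr(b^Tb')$ and $|b|^2:=b:b$. The vector $\nabla_xA:Z$ has entries $\partial_{x_i}A:Z$. The symbols $\nabla$ and $\nabla^2$ act on space variables only.
\item $v^*$, $\partial v$ and $\dom v$ denote the conjugate, subdifferential and domain of a convex function. $\mathbb B_r(y)$ is the closed ball of radius $r$ around $y$.
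\item Filtrations satisfy the usual conditions. The constant $c$ may change from line to line.
\end{itemize}

\section{The relaxed problem}\label{sec:relaxed}

Dividing the cost by $\beta$ replaces $L$ by $L/\beta$ and leaves $v$, $w$, $D$ and the optimal processes unchanged. \emph{We therefore take $\beta=1$ in Sections~\ref{sec:relaxed} and~\ref{sec:pde} and in all lemmas and proofs.} By Itô's formula, the term $\frac12|b|^2$ can be traded for second moments of the marginals. What remains is the running cost
\[
j(t,x,a,b):=F(t,x,a)-\sigma(t,x):b,\qquad F(t,x,a):=L(t,x,a)-x\cdot a+\tfrac12|\sigma(t,x)|^2 .
\]
By \ref{A1}, \ref{A2} and the convexity of $L$ in $a$,
\begin{equation}\label{eq:Fbound}
|F|+|\nabla_aF|+|\nabla_xF|+|\nabla_x^2F|\le c(1+|x|^2+|a|^2),\qquad|\sigma|\le c(1+|x|).
\end{equation}

\subsection{Relaxed controls}

\begin{definition}[Relaxed controls and transports]
A \emph{relaxed control} on $[s,t]$ consists of a filtered probability space with a Brownian motion $B$, a progressive process $a$ with $\E\int_s^t|a_r|^2\rmd r<\infty$, and a càdlàg process $X$ such that $M:=X-\int_s^\cdot a_r\rmd r$ is a square-integrable martingale. We define $b$ by $\rmd\langle M^i,B^k\rangle_r=b^{ik}_r\rmd r$ and set
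\[
J(X):=\E\int_s^tj(r,X_r,a_r,b_r)\,\rmd r .
\]
A \emph{relaxed transport} from $\mu$ to $\nu$ is a relaxed control on $[0,1]$ with $X_1\sim\nu$, together with an $\cF_0$-measurable $\xi\sim\mu$ such that $\E[X_0\,|\,\xi]=\xi$. We write $\cJ(\mu,\nu)$ for the infimum of $J$ over relaxed transports, and $K(x,\eta):=\cJ(\delta_x,\eta)$.
\end{definition}

By the Kunita--Watanabe decomposition, $\E\int|b|^2\rmd r\le\E|M_t-M_s|^2$ and $\rmd\langle M^c\rangle\succeq bb^T\rmd r$. We shall use three elementary operations.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} Relaxed controls can be restricted to subintervals, conditioned on events known at the initial time, mixed by a coin tossed at the initial time, and concatenated.
\item\label{R2} A martingale jump inserted at the final time, or at a time of concatenation, does not contribute to $J$.
\item\label{R3} Let $\vartheta:[s',t']\to[s,t]$ be the increasing affine bijection, with slope $\lambda$. Then $X\circ\vartheta$ is a relaxed control with coefficients $\lambda a\circ\vartheta$ and $\sqrt\lambda\, b\circ\vartheta$. By \eqref{eq:Fbound} and dominated convergence, $J(X\circ\vartheta)\to J(X)$ as $(s',t')\to(s,t)$.
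\end{enumerate}
In particular, $K$ is jointly convex in $(x,\eta)$.

For a relaxed transport we have $\E|M_1-\xi|^2=\E|X_1|^2-\E|\xi|^2-2\E\int_0^1X_t\cdot a_t\,\rmd t$. Put $\widetilde M:=M-\xi-\int_0^\cdot\sigma(t,X_t)\,\rmd B_t$. Expanding the square gives
\begin{equation}\label{eq:cost}
J(X)+\int q_1\,\rmd(\nu-\mu)=\E\int_0^1L(t,X_t,a_t)\,\rmd t+\frac12\E|\widetilde M_1|^2 .
\end{equation}
If $X$ is admissible and $\xi=X_0$, the right-hand side is the cost in \eqref{eq:SB}.

\begin{lemma}[Attainment and continuity]\label{lem:relaxed}
The infimum $\cJ(\mu,\nu)$ is attained. The function $\cJ$ is convex and continuous on $\cP_2(\Rd)^2$, and $|\cJ(\mu,\nu)|\le c\bigl(1+\int q_1\,\rmd(\mu+\nu)\bigr)$.
\end{lemma}

The proof is given in Appendix~\ref{sec:aux}.

\subsection{Structural properties and duality}

For a proper, convex, lower semicontinuous function $v_1$ and $s<1$, let
\begin{equation}\label{eq:v}
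v_s(x):=\inf\bigl\{\E v_1(X_1)+J(X):\ X\text{ a relaxed control on }[s,1],\ \E X_s=x\bigr\}.
\end{equation}
We call $v=(v_t)_{t\in[0,1]}$ a \emph{potential} if $v_0\not\equiv-\infty$. The agreement of \eqref{eq:v} with \eqref{eq:vwh} will be shown in the proof of Theorem~\ref{thm:main}. Until then we work with \eqref{eq:v}.

\begin{lemma}[Dynamic programming]\label{lem:dpp}
Let $v$ be a potential.
\begin{enumerate}[label=(\roman*)]
\item For $s\le t<1$, the function $v_t$ is convex, and
\[
-c(1+|x|^2)\le v_t(x)\le c\,\frac{1+|x|^2}{1-t},\qquad v_s(x)\le v_t(x)+c(t-s)(1+|x|^2).
\]
\item Locally uniformly, $v_s\to v_t$ as $s\downarrow t\in[0,1)$, and $v_s$ converges to a finite convex function $v_{t-}\le v_t$ as $s\uparrow t\in(0,1)$. We have $v_{t-}=v_t$ for all but countably many $t$.
\item Let $X$ be a relaxed control on $[s,t]$, with $v_1(X_1)\in L^1$ if $t=1$. Then
\[
S_r:=v_r(X_r)+\int_s^rj(u,X_u,a_u,b_u)\,\rmd u,\qquad r\in[s,t],
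\]
is a right-continuous submartingale.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Convexity follows by mixing. The upper bound follows by moving along a straight line to a fixed point of $\dom v_1$. Hence $v_0$ is finite and has an affine minorant. Resting at $x$ during $[s,t)$ and using \ref{R2} at time $t$ gives the last inequality, and with it the lower bound.

(ii) The map $t\mapsto v_t(x)+ct(1+|x|^2)$ is nondecreasing by (i) and upper semicontinuous by \ref{R3}. Hence it is right-continuous and has at most countably many jumps. It remains to recall that finite convex functions are determined by their values at rational points, and that their pointwise convergence is locally uniform.

(iii) We claim that $v_s(\E X_s)\le\E S_t$. For $t=1$ this is the definition. Let $t<1$ and fix $R,\eps>0$. On $\{|X_t|\le R\}$, let $X$ make a martingale jump at time $t$ to a vertex $z$ of a cube of the grid $\eps\mathbb Z^d$ containing $X_t$, and continue with an independent $\eps$-optimal control for $v_t(z)$. Only finitely many such controls occur. On $\{|X_t|>R\}$, continue along the straight line used in (i). The result is a competitor for $v_s(\E X_s)$, and the claim follows as $\eps\to0$ and $R\to\infty$.

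Applying the claim conditionally on events in $\cF_s$, we find $\ell(X_s)\le\E[S_t\,|\,\cF_s]$ for every affine $\ell\le v_s$. As $v_s$ is a countable supremum of such functions, $S_s\le\E[S_t\,|\,\cF_s]$. The same holds on subintervals. Right-continuity follows from (ii).
\end{proof}

A relaxed control on $[0,1]$ is \emph{calibrated} to $v$ if $v_1(X_1)\in L^1$ and $S$ is a martingale.

\begin{proposition}[Duality and dual attainment]\label{prop:dual}
For $\mu,\nu\in\cP_2(\Rd)$,
\[
\cJ(\mu,\nu)=\max\Bigl\{\int v_0\,\rmd\mu-\int v_1\,\rmd\nu:\ v\text{ a potential},\ v_1\in L^1(\nu)\Bigr\}.
\]
If $v$ and $(\xi,X)$ are optimal, then $X$ is calibrated to $v$ and $\E v_0(X_0)=\E v_0(\xi)$.
\end{proposition}

\begin{proof}
Jensen's inequality and Lemma~\ref{lem:dpp} give $\E v_0(\xi)\le\E v_0(X_0)\le\int v_1\rmd\nu+J(X)$. It therefore suffices to find a potential with $\int v_0\rmd\mu-\int v_1\rmd\nu\ge\cJ(\mu,\nu)$.

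Pair the signed measures with finite second moment with the continuous functions of at most quadratic growth. In the resulting weak topology, $\cP_2(\Rd)$ is closed and carries the topology of $\mathcal W_2$. By Lemma~\ref{lem:relaxed} and the Fenchel--Moreau theorem, there are such functions $\varphi_n,\psi_n$ with
\begin{equation}\label{eq:constraint}
\varphi_n(x)\le K(x,\eta)+\int\psi_n\,\rmd\eta\qquad\text{for all }x\in\Rd,\ \eta\in\cP_2(\Rd),
\end{equation}
as well as $\int\psi_n\rmd\nu=0$ and $\int\varphi_n\rmd\mu\to\cJ(\mu,\nu)$. We increase $\varphi_n$ to the infimum over $\eta$ of the right-hand side. Then $\varphi_n$ is convex, $\varphi_n\le K(\cdot,\nu)\le c(1+|\cdot|^2)$, and $\liminf_n\int\varphi_n\rmd\mu\ge\cJ(\mu,\nu)$.

Consequently there is a bounded sequence $(x_n)$ with $\varphi_n(x_n)\ge-c$. The inequality $\varphi_n(x)\ge2\varphi_n(x_n)-\varphi_n(2x_n-x)$ shows that $(\varphi_n)$ is locally bounded. Along a subsequence, $\varphi_n\to\varphi$ locally uniformly, and $\int\varphi\,\rmd\mu\ge\cJ(\mu,\nu)$ by Fatou's lemma.

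Taking $x=0$ and $\eta=\delta_z$ in \eqref{eq:constraint} gives $\psi_n(z)\ge-c(1+|z|^2)$. Every sequence of functions on $\Rd$ has an epi-convergent subsequence \cite[Theorem~7.6]{RW}. The limit $\psi$ of such a subsequence satisfies $\psi\le\liminf_n\psi_n$, so $\int\psi\,\rmd\nu\le0$. Using recovery sequences at the atoms and the continuity of $K$, we obtain \eqref{eq:constraint} for the pair $(\varphi,\psi)$ and all finitely supported $\eta$.

By \ref{R2}, this inequality survives if $\psi$ is replaced by its convex hull. By the continuity of $K$, it also survives the passage to the lower semicontinuous hull $v_1$ of the latter. In particular $-c(1+|\cdot|^2)\le v_1\le\psi$, so $v_1\in L^1(\nu)$ and $\int v_1\rmd\nu\le0$. Finally, every $\eta\in\cP_2(\Rd)$ is the $\mathcal W_2$-limit of finitely supported measures obtained by collapsing the cells of finite partitions to their barycentres. Jensen's inequality thus extends the inequality to all $\eta$. This means that $\varphi\le v_0$.
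\end{proof}

\section{The conjugate equation}\label{sec:pde}

In this section $v$ is a potential, $w_t:=v_t^*$, and $D$ is the set of points of $(0,1)\times\Rd$ near which $w$ is bounded. By Lemma~\ref{lem:dpp}, $w$ is lower semicontinuous on $[0,1)\times\Rd$ and $w_t\ge-c/(1-t)$. By \ref{A1}, $H$ is smooth with $\nabla_p^2H\succ0$. We define
\begin{align*}
G(t,y,x)&:=\sup_a\{-y\cdot a-F(t,x,a)\}=H(t,x,x-y)-\tfrac12|\sigma(t,x)|^2,\\
\cN\varphi&:=\partial_t\varphi+\tfrac12A(t,\nabla\varphi):\nabla^2\varphi+G(t,y,\nabla\varphi).
\end{align*}
Equation \eqref{eq:S1} is the same as $\cN w=0$.

Let $\varphi$ be smooth with $\nabla^2\varphi\succ0$, and let $\Phi$ be its local Legendre transform in space. At $x=\nabla\varphi_t(y)$ we have $\partial_t\Phi=-\partial_t\varphi$, $\nabla\Phi=y$ and $\nabla^2\Phi=(\nabla^2\varphi)^{-1}$. Minimizing over $a$ and $b$ gives
\begin{equation}\label{eq:hjb}
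\partial_t\Phi+a\cdot\nabla\Phi+\tfrac12bb^T:\nabla^2\Phi+j(t,x,a,b)\ \ge\ -\cN\varphi(t,y),
\end{equation}
with equality for $a=\nabla_pH(t,x,x-y)$ and $b=\nabla^2\varphi_t(y)\,\sigma(t,x)$.

\begin{proposition}[Regularity of the conjugate]\label{prop:reg}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The sections $D_t:=\{y:(t,y)\in D\}$, $t\in(0,1)$, are convex and contain $\inte\dom(v_{t-})^*$.
\item On $D$, the function $w$ is smooth, $\cN w=0$, and $Z:=\nabla^2w\succ0$.
\item Let $k:=\nabla_xG+\frac12\nabla_xA:Z$ and $\cL:=\partial_t+\frac12A:\nabla^2+k\cdot\nabla$, with coefficients evaluated at $x=\nabla w_t(y)$. For each $R$ there is $c_R$ such that $\Psi:=\det(I_d+Z)^{1/(2d)}$ satisfies
\[
\cL\Psi\le c_R(1+|Z|^2)\Psi\qquad\text{on }D\cap\{|y|+|\nabla w|\le R\}.
\]
\end{enumerate}
\end{proposition}

We prepare the proof with two comparison lemmas. The first has to allow nonconvex test functions, which have no Legendre transform.

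\begin{lemma}[Test functions from below]\label{lem:below}
Let $t\in[0,1)$, and let $\varphi$ be smooth with $\varphi_t(y_0)=w_t(y_0)$ and $\varphi\le w$ on $[t,t+r]\times\mathbb B_r(y_0)$ for some $r>0$. Then $\cN\varphi(t,y_0)\le0$.
\end{lemma}

\begin{proof}
All derivatives of $\varphi$ are taken at $(t,y_0)$. Put $x_0:=\nabla\varphi$. By convexity $x_0\in\partial w_t(y_0)$, that is, $y_0\in\partial v_t(x_0)$. Fix $\eps>0$ and let $\Gamma:=\nabla^2\varphi-\eps I_d$. After decreasing $r$, Taylor's formula and the lower bound on $w$ give
\begin{equation}\label{eq:taylor}
w_{t+\delta}(y_0+z)\ge w_t(y_0)+\delta(\partial_t\varphi-\eps)+x_0\cdot z+\tfrac12z\cdot\Gamma z-c|z|^21_{\{|z|>r\}}
\end{equation}
for all $\delta\in[0,r]$ and $z\in\Rd$.

Fix $\lambda>0$ with $\lambda|\Gamma|<1$. Let $p_\delta(y)$ be the maximizer of $x\mapsto x\cdot y-v_{t+\delta}(x)-\frac\lambda2|x-x_0|^2$. The map $p_\delta$ is $\lambda^{-1}$-Lipschitz, and $p_\delta(y_0)\to p_0(y_0)=x_0$ as $\delta\downarrow0$ by Lemma~\ref{lem:dpp}(ii). Let $a$ attain $G(t,y_0,x_0)$, and set
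\[
\theta:=\sigma(t,x_0)(B_{t+\delta}-B_t),\qquad\zeta:=p_\delta(y_0+\theta),\qquad X_u:=\E[\zeta\,|\,\cF_u]-(t+\delta-u)a .
\]
This is a relaxed control on $[t,t+\delta]$ with $\sup_u\E|X_u-x_0|^2\to0$ and $\E\int|b|^2\rmd u=O(\delta)$. By the Cauchy--Schwarz inequality, $J(X)=\delta F(t,x_0,a)-\E[\zeta\cdot\theta]+o(\delta)$. Lemma~\ref{lem:dpp}(iii) now gives
\begin{equation}\label{eq:below1}
w_t(y_0)\ge\E[y_0\cdot X_t-v_t(X_t)]\ge\E\bigl[\zeta\cdot(y_0+\theta)-v_{t+\delta}(\zeta)\bigr]+\delta G(t,y_0,x_0)+o(\delta).
\end{equation}

With $z:=\theta-\lambda(\zeta-x_0)$ we have $y_0+z\in\partial v_{t+\delta}(\zeta)$, and so
\[
\zeta\cdot(y_0+\theta)-v_{t+\delta}(\zeta)=w_{t+\delta}(y_0+z)+x_0\cdot(\theta-z)+\lambda^{-1}|\theta-z|^2 .
\]
We insert \eqref{eq:taylor} and use
\[
\tfrac12z\cdot\Gamma z+\lambda^{-1}|\theta-z|^2\ge\tfrac12\theta\cdot\Gamma_\lambda\theta,\qquad\Gamma_\lambda:=\Gamma\bigl(I_d+\tfrac\lambda2\Gamma\bigr)^{-1}.
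\]
Since $|z|\le2|\theta|+\lambda|p_\delta(y_0)-x_0|$, we also have $\E[|z|^21_{\{|z|>r\}}]=o(\delta)$. Dividing \eqref{eq:below1} by $\delta$ and letting $\delta\to0$ yields
\[
0\ge\partial_t\varphi-\eps+\tfrac12A(t,x_0):\Gamma_\lambda+G(t,y_0,x_0).
\]
Let $\lambda\to0$ and then $\eps\to0$.
\end{proof}

\begin{lemma}[Comparison from above]\label{lem:above}
Let $\Sigma=[t_0,t_1]\times\mathbb B\subset(0,1)\times\Rd$, where $\mathbb B$ is a closed ball. Let $\varphi$ be smooth near $\Sigma$, with $\nabla^2\varphi\succ0$ and $\cN\varphi\le0$ on $\Sigma$. If $w\le\varphi$ on $\partial_p\Sigma:=(\{t_1\}\times\mathbb B)\cup([t_0,t_1]\times\partial\mathbb B)$, then $w\le\varphi$ on $\Sigma$.
\end{lemma}

\begin{proof}
Let $\Phi_t(x):=\max_{y\in\mathbb B}\{x\cdot y-\varphi_t(y)\}$. This function is convex and differentiable in $x$, with bounded gradient. The set
\[
O:=\{(t,\nabla\varphi_t(y)):t\in[t_0,t_1],\ y\in\inte\mathbb B\}
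\]
is relatively open in $[t_0,t_1]\times\Rd$. On its closure, $\Phi$ agrees with the smooth local Legendre transform of $\varphi$. If $(t,x)\notin O$ or $t=t_1$, the maximizer $y$ satisfies $(t,y)\in\partial_p\Sigma$, and so $\Phi_t(x)\le x\cdot y-w_t(y)\le v_t(x)$.

Take $s\in[t_0,t_1]$ and a relaxed control on $[s,1]$ with $v_1(X_1)\in L^1$. Let $\tau$ be the first time at which $(t,X_t)\notin O$ or $t=t_1$. We apply Itô's formula on $[s,\tau]$ to a smooth extension of $\Phi|_{\overline O}$. The value of this extension at $(\tau,X_\tau)$ appears on both sides and may be replaced by $\Phi_\tau(X_\tau)$. All jump terms are then nonnegative, by convexity. Since $\rmd\langle M^c\rangle\succeq bb^T\rmd t$, inequality \eqref{eq:hjb} and optional sampling give
\[
\Phi_s(\E X_s)\le\E\Phi_s(X_s)\le\E\Bigl[\Phi_\tau(X_\tau)+\int_s^\tau j\,\rmd t\Bigr]\le\E S_\tau\le\E v_1(X_1)+J(X).
\]
Thus $\Phi_s\le v_s$, and $w_s\le\Phi_s^*=\varphi_s$ on $\mathbb B$.
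\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
\emph{Part 1: the set $D$.} The convexity of $D_t$ follows from that of $w$. Let $y\in\inte\dom(v_{t-})^*$. Then $v_{t-}(x)-y\cdot x$ is coercive, and so is $v_t(x)-y\cdot x$. For large $R$, both functions exceed their value at $0$ by at least $2$ on the sphere of radius $R$. By Lemma~\ref{lem:dpp}(ii) and convexity, $v_s(x)-y\cdot x\ge|x|/R-c$ for all $x$ and all $s$ near $t$. Hence $w_s\le c$ on $\mathbb B_{1/R}(y)$, which proves (i).

\emph{Part 2: continuity.} Fix a cylinder $\Sigma=[t_0,t_1]\times\mathbb B_r(y_0)\subset D$. Since $w$ is convex and bounded near $\Sigma$, its subgradients on $\Sigma$ are bounded by some $R$. As $w$ is lower semicontinuous, it suffices to prove $\limsup_{s\to t}w_s(y_0)\le w_t(y_0)$ for $t\in(t_0,t_1)$.

For $s>t$ and $x\in\partial w_s(y_0)$, Lemma~\ref{lem:dpp}(i) gives $w_s(y_0)=x\cdot y_0-v_s(x)\le w_t(y_0)+c(s-t)$. For $s<t$, we apply Lemma~\ref{lem:above} on $[t_0,t]\times\mathbb B_r(y_0)$ to
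\[
\varphi_s(y):=w_t(y_0)+\eps+c_1|y-y_0|^2+c_2(t-s).
\]
Here $c_1$ is chosen so that the boundary inequality holds, and then $c_2\ge0$ so that $\cN\varphi\le0$. This gives $w_s(y_0)\le w_t(y_0)+\eps+c_2(t-s)$.

\emph{Part 3: smoothness.} Modify $A$ and $G$ for $|x|>R$ so that they remain smooth, $A$ remains positive definite, and $A=I_d$, $G=0$ for large $|x|$. For this uniformly parabolic quasilinear equation, the Dirichlet problem with continuous data on $\partial_p\Sigma$ has a solution that is continuous on $\Sigma$ and smooth in the interior. This is \cite[Chapter~VI, Theorem~4.4]{LSU} combined with interior Schauder estimates. Let $u$ be the solution with data $w$.

Suppose that $w-u+\eps/(t-t_0)$ has a negative minimum. It is attained in the interior, where $\varphi=u-\eps/(t-t_0)+\text{const}$ touches $w$ from below. At this point $|\nabla\varphi|\le R$, so $\cN\varphi=\eps/(t-t_0)^2>0$. This contradicts Lemma~\ref{lem:below}.

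Suppose that $w-u-\eps/(t-t_0)$ has a positive maximum. In the same way we find a smooth $\varphi$ touching $w$ from above at an interior point $(\hat t,\hat y)$, with $\cN\varphi<0$ there. By the convexity of $w$, also $\nabla^2\varphi\succeq0$ there. Choose first $\eps'$ and then $r'$ small. Then
\[
\varphi+\eps'\bigl(|y-\hat y|^2+(t-\hat t)^2-r'^2\bigr)
\]
satisfies the hypotheses of Lemma~\ref{lem:above} on $[\hat t,\hat t+r']\times\mathbb B_{r'}(\hat y)$, but lies strictly below $w$ at $(\hat t,\hat y)$. This is again a contradiction. Hence $w=u$.

\emph{Part 4: the Hessian.} Differentiating $\cN w=0$ twice in space gives
\begin{equation}\label{eq:riccati}
\cL Z=-\bigl(\nabla_y^2G+\Theta Z+Z\Theta^T+Z\Xi Z\bigr),
\end{equation}
where
\[
\Theta_{il}=\partial_{y_i}\partial_{x_l}G+\tfrac12\partial_{x_l}A:\partial_iZ,\qquad
\Xi_{il}=\partial_{x_i}\partial_{x_l}G+\tfrac12\partial_{x_i}\partial_{x_l}A:Z .
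\]
Suppose that $Ze=0$ at some point, with $e\ne0$. Then $e\cdot Ze\ge0$ has an interior minimum there, so $\cL(e\cdot Ze)\ge0$. But \eqref{eq:riccati} gives $\cL(e\cdot Ze)=-e\cdot\nabla_p^2H\,e<0$. This proves (ii).

For (iii), let $P:=(I_d+Z)^{-1}$, $\phi:=\log\det(I_d+Z)$ and
\[
\Upsilon:=\sum_{i,l}A_{il}\tr(P\,\partial_iZ\,P\,\partial_lZ)=\sum_m\Bigl|P^{1/2}\Bigl(\sum_i\sigma_{im}\partial_iZ\Bigr)P^{1/2}\Bigr|^2 .
\]
Then $\cL\phi=\tr(P\cL Z)-\frac12\Upsilon$ and $|\sigma^T\nabla\phi|^2\le d\,\Upsilon$. On the set in question $\sigma^{-1}$ is bounded, so $|\nabla Z|^2\le c(1+|Z|)^2\Upsilon$. Since $ZP$ is bounded and $|ZPZ|\le|Z|$, equation \eqref{eq:riccati} yields
\[
\tr(P\cL Z)\le c(1+|\nabla Z|+|Z|^2)\le\tfrac14\Upsilon+c(1+|Z|^2).
\]
Therefore
\[
\cL\Psi=\frac{\Psi}{2d}\Bigl(\cL\phi+\frac1{4d}|\sigma^T\nabla\phi|^2\Bigr)\le c_R(1+|Z|^2)\Psi.\qedhere
\]
\end{proof}

The next result is not needed for the main theorem. It identifies $D$ for a large class of data, including all data that do not depend on $x$.

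\begin{proposition}[Global regularity]\label{prop:global}
Suppose that $\sigma$ and $\sigma^{-1}$ are bounded, and that for every $\eps>0$ there is $c_\eps$ with $L\le\Lambda|a|^2+\eps|x|^2+c_\eps$. Then $D=(0,1)\times\Rd$.
\end{proposition}

\begin{proof}
We have $G\ge|x-y|^2/(4\Lambda)-\eps|x|^2-c_\eps-c$, so $G$ is bounded below when $y$ is bounded. Fix $y_0\in\dom w_0$, $t_1\in(0,1)$ and $z\in\Rd$. Put
\[
u:=1-\bigl|y-y_0-\tfrac t{t_1}(z-y_0)\bigr|^2,\qquad\psi:=e^{\kappa(t-t_1)}u^2,\qquad\Sigma:=\{u\ge0,\ 0\le t\le t_1\}.
\]
For large $\kappa$ we have, on $\Sigma$ and for every $x$,
\[
\partial_t\psi+\tfrac12A(t,x):\nabla^2\psi\ge e^{\kappa(t-t_1)}\bigl(\kappa u^2-cu+c^{-1}(1-u)\bigr)\ge0 .
\]
Choose $c_0>0$ with $w\ge-c_0$ and $G>-c_0$ over $\Sigma$. Let $m$ be a real number with $0\le m\le c_0+\inf_{\mathbb B_1(z)}w_{t_1}$.

The function $\varphi:=m\psi-c_0(1+t_1-t)$ satisfies $\cN\varphi>0$ on $\Sigma$, and $\varphi\le w$ where $u=0$ or $t=t_1$. By Lemma~\ref{lem:below}, the lower semicontinuous function $w-\varphi$ has no negative minimum on $\Sigma$. Evaluating at $(0,y_0)$ gives $m\le e^\kappa(w_0(y_0)+2c_0)$.

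Thus $\inf_{\mathbb B_1(z)}w_{t_1}$ is bounded above, locally uniformly in $(t_1,z)$. Letting $z$ run through the vertices of a large cube and using convexity, we see that $w$ is locally bounded.
\end{proof}

\section{The Schrödinger--Bass problem}\label{sec:main}

We now show that relaxed optimizers are Itô processes, and identify them.

\begin{theorem}[Existence and uniqueness for a general reference]\label{thm:main}
Assume \ref{A1} and \ref{A2}. Let $\beta>0$ and $\mu,\nu\in\cP_2(\Rd)$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Duality.} The value $V$ is continuous on $\cP_2(\Rd)^2$ and satisfies $V(\mu,\nu)\le c(1+\int q_1\rmd(\mu+\nu))$. The cost $C(x,\cdot)$ is strictly convex for every $x$. The identities \eqref{eq:SBw} and \eqref{eq:SBd} hold.

\item \textbf{Attainment and uniqueness.} Problem \eqref{eq:SB} has an optimizer $X$, unique in law. The unique optimizer of \eqref{eq:SBw} is $\Law(X_0,X_1)$. The optimizer $f$ of \eqref{eq:SBd} is unique $\nu$-a.e.\ up to an additive constant.

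\item \textbf{The system.} Let $v,w,h,D$ be attached to $f$ by \eqref{eq:vwh}. On $D$, the function $h$ is smooth and solves \eqref{eq:S1}, and $\nabla^2w\succ0$. There is a continuous process $Y$ on $[0,1]$, which does not depend on the choice of $f$, such that almost surely
\[
(t,Y_t)\in D\ \text{ for all }t\in(0,1),\qquad X_t=\nabla w_t(Y_t)\ \text{ for all }t\in(0,1],\qquad Y_0=\nabla v_0(X_0),
\]
and \eqref{eq:S2} and \eqref{eq:S3} hold. In particular, $\alpha^\circ:=\Law(Y_0)$ and $\rho^\circ:=\Law(Y_1)$ satisfy $\alpha^\circ=(\nabla v_0)_\#\mu$ and $\nu=(\nabla w_1)_\#\rho^\circ$.

\item \textbf{Verification.} Conversely, let $w,h,D$ be attached to any $\beta$-semiconcave $f$ with $Q_0f$ finite. Let $X$ be admissible from $\mu$ to $\nu$. Suppose that almost surely $X_t=\nabla w_t(Y_t)$ with $(t,Y_t)\in D$ for all $t\in(0,1)$, and that \eqref{eq:S2} holds. Then $X$ is optimal.

\item \textbf{Variational formula.} If $L$ and $\sigma$ do not depend on $x$, then \eqref{eq:SBv} holds. Its unique maximizer is $\alpha^\circ$, and the inner problem at $\alpha^\circ$ has the unique minimizer $\rho^\circ$.
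\end{enumerate}
\end{theorem}

The proof rests on four lemmas. In all of them, $v$ is a potential and $X$ is a relaxed control calibrated to $v$. We abbreviate $\sigma_t:=\sigma(t,X_t)$ and $g_t:=\nabla_xj(t,X_t,a_t,b_t)$.

We perturb $X$ by $U=N+\int_0^\cdot\gamma_r\rmd r$, where $N$ is a bounded martingale and $\gamma$ is bounded and progressive. Write $\rmd\langle N,B\rangle=n\,\rmd t$ and $j^\eps_t:=j(t,X_t+\eps U_t,a_t+\eps\gamma_t,b_t+\eps n_t)$. Since $X+\eps U$ is a relaxed control and $X$ is calibrated, the process
\begin{equation}\label{eq:subm}
v_t(X_t+\eps U_t)-v_t(X_t)+\int_0^t(j_r^\eps-j_r^0)\,\rmd r
\end{equation}
is a submartingale on $[0,1)$. It is a submartingale on $[0,1]$ if $v_1(X_1+\eps U_1)\in L^1$. By \eqref{eq:Fbound} and \ref{A2},
\begin{equation}\label{eq:first}
\eps^{-1}(j^\eps-j^0)\longrightarrow g\cdot U+\nabla_aF\cdot\gamma-\sigma:n\qquad\text{in }L^1(\rmd t\otimes\PP)\text{ as }\eps\to0 .
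\end{equation}

\begin{lemma}[The adjoint process]\label{lem:adjoint}
There is a continuous adapted process $Y$ on $[0,1]$, with $Y_0\in L^2$ and $\sup_t|Y_t|\in L^1$, such that
\begin{equation}\label{eq:adjoint}
\rmd Y_t=-g_t\,\rmd t+\sigma_t\,\rmd B_t,\qquad\nabla_aL(t,X_t,a_t)=X_t-Y_t\quad\rmd t\otimes\PP\text{-a.e.}
\end{equation}
For each $t<1$, almost surely $v_t$ is differentiable at $X_t$ with gradient $Y_t$. Moreover, $Y_1\in\partial v_1(X_1)$ and $\int_0^1|g_t|^2\rmd t<\infty$ almost surely.
\end{lemma}

\begin{proof}
Take $U_r=(1-r)e_i$, where $e_i$ is a coordinate vector. Then \eqref{eq:subm} gives
\[
v_t\bigl(X_t+\eps(1-t)e_i\bigr)-v_t(X_t)\le\E\Bigl[\int_t^1(j_r^\eps-j_r^0)\,\rmd r\,\Big|\,\cF_t\Bigr].
\]
Let $\eps\to0$ from both sides and use \eqref{eq:first}. We find that the right partial derivatives of $v_t$ at $X_t$ do not exceed the left ones. By convexity, $Y_t:=\nabla v_t(X_t)$ exists almost surely.

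The subgradients of $v_t$ grow at most linearly, by Lemma~\ref{lem:dpp}(i). Hence $Y_t\in L^2$, and we may differentiate the expectation of \eqref{eq:subm} at $\eps=0$. This yields, for every $U$ and $t<1$,
\begin{equation}\label{eq:EL}
\E[Y_0\cdot U_0]=\E[Y_t\cdot U_t]+\E\int_0^t(g\cdot U+\nabla_aF\cdot\gamma-\sigma:n)\,\rmd r .
\end{equation}
For $U_r=\E[\zeta\,|\,\cF_r]$ with $\zeta$ bounded and $\cF_t$-measurable, this reads
\[
\E\Bigl[\zeta\cdot\Bigl(Y_t-Y_0+\int_0^tg_r\,\rmd r-\int_0^t\sigma_r\,\rmd B_r\Bigr)\Bigr]=0 .
\]
So the first equation in \eqref{eq:adjoint} defines a continuous version of $Y$ on $[0,1]$, and $\sup_t|Y_t|\in L^1$.

For $N=0$, the product rule turns \eqref{eq:EL} into $\E\int_0^t(Y+\nabla_aF)\cdot\gamma\,\rmd r=0$. This is the second equation in \eqref{eq:adjoint}. It shows that $a_t=\nabla_pH(t,X_t,X_t-Y_t)$ is essentially bounded along almost every path. Hence $\int_0^1|g_t|^2\rmd t<\infty$.

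It remains to treat $t=1$. By the product rule, for every bounded martingale $N$,
\begin{equation}\label{eq:product}
Y_t\cdot N_t+\int_0^t(g\cdot N-\sigma:n)\,\rmd r\quad\text{is a martingale on }[0,1].
\end{equation}
Let $U=N$, with $v_1(X_1+N_1)\in L^1$. From \eqref{eq:subm} with $\eps\downarrow0$, the convexity of $v_1$, and \eqref{eq:product}, we obtain
\[
\E[Y_1\cdot N_1]\le\E[v_1(X_1+N_1)-v_1(X_1)].
\]
Choose $N_1=(z-X_1)1_E$, where $z\in\dom v_1$ and $X_1$ is bounded on the event $E$. It follows that $Y_1\cdot(z-X_1)\le v_1(z)-v_1(X_1)$ almost surely. Letting $(z,v_1(z))$ run through a countable dense subset of the graph of $v_1$ gives $Y_1\in\partial v_1(X_1)$.
\end{proof}

\begin{lemma}[Fixed times]\label{lem:fixed}
For each $t\in(0,1]$, almost surely $Y_t\in\inte\dom w_t$, the function $w_t$ is differentiable at $Y_t$, and $X_t=\nabla w_t(Y_t)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:adjoint}, $X_t\in\partial w_t(Y_t)$. The boundary of a convex set is covered by countably many Lipschitz hypersurfaces. So is the set of points at which a convex function on an open convex set is not differentiable \cite{Zajicek}. It therefore suffices to prove $\PP(Y_t\in\Gamma)=0$ when $\Gamma$ is a Lipschitz graph over a hyperplane.

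Let $Y^\delta:=Y_{t-\delta}+\sigma_{t-\delta}(B_t-B_{t-\delta})$. Almost surely $\int_{t-\delta}^t|g_r|\rmd r=o(\sqrt\delta)$, since $g$ is square-integrable along paths. Also $\int_{t-\delta}^t|\sigma_r-\sigma_{t-\delta}|^2\rmd r=o(\delta)$, since $X$ has left limits. Hence $(Y_t-Y^\delta)/\sqrt\delta\to0$ in probability.

On $\{|\sigma_{t-\delta}^{-1}|\le R\}$, the conditional law of $Y^\delta$ given $\cF_{t-\delta}$ is Gaussian with covariance at least $\delta R^{-2}I_d$. It gives mass at most $c_\Gamma R\eps$ to the $\eps\sqrt\delta$-neighbourhood of $\Gamma$. Letting $\delta\to0$, we obtain
\[
\PP(Y_t\in\Gamma)\le c_\Gamma R\eps+\PP\bigl(\sup\nolimits_r|\sigma_r^{-1}|>R\bigr).
\]
Now let $\eps\to0$ and $R\to\infty$.
\end{proof}

Lemma~\ref{lem:fixed} leaves room for jumps, or for singular quadratic variation, on a random null set of times. The next lemma excludes both.

\begin{lemma}[Confinement]\label{lem:confine}
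Almost surely, $(t,Y_t)\in D$ and $X_t=\nabla w_t(Y_t)$ for all $t\in(0,1)$. Moreover,
\begin{equation}\label{eq:feedback}
b_t=Z(t,Y_t)\,\sigma_t,\qquad-g_t=k(t,Y_t)\qquad\rmd t\otimes\PP\text{-a.e.},
\end{equation}
and $X$ is admissible.
\end{lemma}

\begin{proof}
Fix $0<s<u<1$ with $v_{s-}=v_s$. By Lemma~\ref{lem:fixed} and Proposition~\ref{prop:reg}(i), $(s,Y_s)\in D$ almost surely. Let $\tau\in(s,u]$ be the first time after $s$ at which $(t,Y_t)$ leaves $D\cap\{t<u\}$. Let $\tau_m$ be the first time $t\ge s$ at which its distance to the complement of this set is at most $1/m$. Then $\tau_m<\tau$ and $\tau_m\uparrow\tau$. We have to show that $E:=\{(\tau,Y_\tau)\notin D\}$ is a null set.

By Lemma~\ref{lem:fixed} and right-continuity, $X_t=\nabla w_t(Y_t)$ for all $t\in[s,\tau)$. Write $Z_t:=Z(t,Y_t)$. Itô's formula gives $b_t=Z_t\sigma_t$ on $[s,\tau)$. By \eqref{eq:adjoint}, $a_t$ attains $G(t,Y_t,X_t)$, so that $\nabla_xF=-\nabla_xG$ along the path. Since $\nabla_x\sigma:Z\sigma=\frac12\nabla_xA:Z$, the identities \eqref{eq:feedback} hold on $[s,\tau)$.

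\emph{Claim 1: $Z^*:=\sup_{s\le t<\tau}|Z_t|<\infty$ almost surely.}

On $[s,\tau)$, the process $(t,Y_t)$ has generator $\cL$. By Proposition~\ref{prop:reg}(iii),
\[
\frac{\Psi(t,Y_t)}{\Psi(s,Y_s)}\exp\Bigl(-c_R\int_s^t(1+|Z_r|^2)\,\rmd r\Bigr)
\]
is a nonnegative supermartingale when stopped at $\tau_m$ and at the first time that $|X_t|+|Y_t|\ge R$. The maximal inequality bounds its supremum in probability, uniformly in $m$. The paths of $X$ and $Y$ are bounded, and $\int_s^\tau|Z_r|^2\rmd r\le\sup_r|\sigma_r^{-1}|^2\int_0^1|b_r|^2\rmd r<\infty$. Hence $\Psi(t,Y_t)$ is almost surely bounded on $[s,\tau)$, which proves Claim~1.

If $t\in(0,1)$ and $(t,y)\notin D$, then $y\notin\inte\dom(v_{t-})^*$. So there is a unit vector $e$ with $e\cdot(y'-y)\le0$ for all $y'\in\dom(v_{t-})^*$. By biconjugation,
\begin{equation}\label{eq:flat}
v_{t-}(x+\eps e)\le v_{t-}(x)+\eps\,e\cdot y\qquad\text{for all }x\in\Rd,\ \eps>0 .
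\end{equation}
The triples $(t,y,e)$ with $|e|=1$ satisfying \eqref{eq:flat} form a Borel set with compact sections. Such a set has a Borel selection $e(t,y)$ \cite[Theorem~18.18]{Kechris}. We perturb $X$ by
\[
U_t=N_t:=\E[e(\tau,Y_\tau)1_E\,|\,\cF_t].
\]
Since $(\tau,Y_\tau)=\lim_m(\tau_m,Y_{\tau_m})$, martingale convergence gives $N_{\tau_m}\to e(\tau,Y_\tau)1_E$. By \eqref{eq:Fbound} and \ref{A2}, for $0<\eps\le1$,
\[
\bigl|j^\eps-j^0-\eps(g\cdot N-\sigma:n)\bigr|\le\eps^2\kappa,\qquad\kappa:=c(1+|X|^2+|a|^2+|b|+|n|)\in L^1(\rmd t\otimes\PP).
\]

\emph{Claim 2: $\frac12N_{\tau_m}\cdot Z_{\tau_m}^{-1}N_{\tau_m}\le\E\bigl[\int_{\tau_m}^\tau\kappa_r\,\rmd r\,\big|\,\cF_{\tau_m}\bigr]$.}

Let $\Delta_t:=v_t(X_t+\eps N_t)-v_t(X_t)-\eps Y_t\cdot N_t$. By \eqref{eq:subm} and \eqref{eq:product}, $\Delta_t+\eps^2\int_0^t\kappa_r\rmd r$ is a right-continuous submartingale on $[0,u]$. So for $l\ge m$,
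\[
\Delta_{\tau_m}\le\E\Bigl[\Delta_{\tau_l}+\eps^2\int_{\tau_m}^\tau\kappa_r\,\rmd r\,\Big|\,\cF_{\tau_m}\Bigr].
\]
By Lemma~\ref{lem:dpp}, the variables $\Delta_{\tau_l}$ have a common integrable bound. They converge to $0$ off $E$. On $E$ they converge to
\[
v_{\tau-}(X_{\tau-}+\eps e)-v_{\tau-}(X_{\tau-})-\eps\,e\cdot Y_\tau,\qquad e=e(\tau,Y_\tau),
\]
which is nonpositive by \eqref{eq:flat}. We may thus drop $\Delta_{\tau_l}$ from the inequality. Near $X_{\tau_m}$ the function $v_{\tau_m}$ is smooth, and its Hessian at this point is $Z_{\tau_m}^{-1}$. Dividing by $\eps^2$ and letting $\eps\to0$ proves Claim~2.

By Claim~2,
\[
\E\frac{1_E}{1+Z^*}=\lim_m\E\frac{|N_{\tau_m}|^2}{1+Z^*}\le\lim_m2\,\E\int_{\tau_m}^\tau\kappa_r\,\rmd r=0 .
\]
By Claim~1, $\PP(E)=0$. Letting $s\downarrow0$ and $u\uparrow1$ proves the first assertion and \eqref{eq:feedback}. By Itô's formula, $\rmd M=b\,\rmd B$ on $(0,1)$. The martingale $M$ is right-continuous at $0$. It is left-continuous at $1$, because $X_1=\nabla w_1(Y_1)$, and hence $M_1$, is $\cF_{1-}$-measurable. Thus $X$ is admissible.
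\end{proof}

The equation for $Y$ has smooth coefficients in $D$, but it may be singular at $t=0$. This is the difficulty in the last lemma.

\begin{lemma}[Uniqueness in law]\label{lem:unique}
Let $X^1,X^2$ be calibrated to $v$, with adjoint processes $Y^1,Y^2$. Let $\xi^i$ be $\cF_0$-measurable random vectors with $(\xi^1,Y^1_0)\sim(\xi^2,Y^2_0)$. Then $(\xi^1,X^1,Y^1)\sim(\xi^2,X^2,Y^2)$. Moreover, for every calibrated $X$, the variable $X_0$ is almost surely a function of $Y_0$.
\end{lemma}

\begin{proof}
We drop the index $i$ in statements that hold for both processes. Fix $\eps\in(0,1)$. For large $R$ and all small $t_1>0$,
\begin{equation}\label{eq:bad}
\PP\Bigl(\sup_t|X_t|\ge R\ \text{ or }\int_0^{t_1}|\sigma_t^{-1}g_t|^2\rmd t\ge\eps\Bigr)\le\eps .
\end{equation}
Exhaust $D\cap\{|\nabla w|<R\}$ by increasing, relatively compact open subsets $O_m$. Choose smooth cutoffs $\chi_m$ with values in $[0,1]$ and compact support in this set, equal to $1$ on $O_m$. The matrices
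\[
A_m:=\chi_mA(t,\nabla w)+(1-\chi_m)I_d
\]
are smooth, and they are bounded and elliptic uniformly in $m$.

Let $\phi\in C_c^\infty(\Rd)$ with $|\phi|\le1$. Let $u_m$ be the bounded classical solution of $\partial_tu_m+\frac12A_m:\nabla^2u_m=0$ with $u_m(t_1,\cdot)=\phi$. By the Krylov--Safonov theorem \cite{KS}, the interior Hölder norms of solutions of such equations are controlled by their supremum, the dimension and the ellipticity constants. Hence $(u_m)$ is uniformly equicontinuous on $[0,t_1/2]\times\Rd$.

For $s\in(0,t_1)$, let $\tau$ be the first time $t\ge s$ at which $(t,Y_t)\notin O_m$, or $\int_s^t|\sigma^{-1}g|^2\rmd r\ge\eps$, or $t=t_1$. By \eqref{eq:bad} and Lemma~\ref{lem:confine}, $\limsup_m\PP(\tau<t_1)\le\eps$. With $z_t:=\sigma_t^T\nabla u_m(t,Y_t)$ we have
\[
\rmd u_m(t,Y_t)=z_t\cdot(\rmd B_t-\sigma_t^{-1}g_t\,\rmd t)\qquad\text{on }[s,\tau].
\]
Let $\|z\|^2:=\E\int_s^\tau|z_t|^2\rmd t$. Itô's formula for $u_m^2$ gives $\|z\|^2\le1+2\sqrt\eps\,\|z\|$, so $\|z\|\le3$. For every Borel function $\phi_0$ with $|\phi_0|\le1$ it follows that
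\[
\limsup_m\bigl|\E\bigl[\phi_0(\xi)\bigl(\phi(Y_{t_1})-u_m(s,Y_s)\bigr)\bigr]\bigr|\le3\sqrt\eps+2\eps .
\]
By equicontinuity this extends to $s=0$. Since $\E[\phi_0(\xi^i)u_m(0,Y^i_0)]$ does not depend on $i$, we obtain
\begin{equation}\label{eq:tv}
\bigl|\E[\phi_0(\xi^1)\phi(Y^1_{t_1})]-\E[\phi_0(\xi^2)\phi(Y^2_{t_1})]\bigr|\le10\sqrt\eps .
\end{equation}
This is a bound in total variation, so it holds for all Borel $\phi$ with $|\phi|\le1$.

By Lemma~\ref{lem:confine}, both processes stay in $D$ and solve $\rmd Y=k(t,Y)\rmd t+\sigma(t,\nabla w_t(Y))\rmd B$. The coefficients are locally Lipschitz in $D$. Let $[t_2,t_3]\subset(0,1)$ and $t_1\le t_2$. For a functional of $Y^i|_{[t_2,t_3]}$ bounded by $1$, the conditional expectation given $\cF_{t_1}$ is therefore $\phi(Y^i_{t_1})$, with the same $\phi$ for $i=1,2$. As $\eps$ in \eqref{eq:tv} is arbitrary, the law of $(\xi^i,Y^i|_{[t_2,t_3]})$ does not depend on $i$. The first assertion follows from $X_t=\nabla w_t(Y_t)$ and the continuity of the paths.

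For the second, let $\psi$ be Borel with $|\psi|\le\frac14$. Change the measure by the $\cF_0$-measurable density $1+\psi(X_0)-\E[\psi(X_0)\,|\,Y_0]$. This preserves calibration, the adjoint process and the law of $Y_0$. By the first assertion it preserves $\E\psi(X_0)$. So the conditional variance of $\psi(X_0)$ given $Y_0$ vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1: the relaxation is exact.} Let $(\xi,X)$ be an optimal relaxed transport and $v$ an optimal potential. By Proposition~\ref{prop:dual}, $X$ is calibrated, and by Lemma~\ref{lem:confine} it is admissible. Let $p$ be a Borel selection of $\partial v_0$. The nonnegative variable $v_0(X_0)-v_0(\xi)-p(\xi)\cdot(X_0-\xi)$ has mean zero. Hence $p(\xi)\in\partial v_0(X_0)=\{Y_0\}$. By Lemma~\ref{lem:unique}, $X_0$ is a function of $\xi$, and so $X_0=\E[X_0\,|\,\xi]=\xi$.

In view of \eqref{eq:cost}, $X$ solves \eqref{eq:SB}, and
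\begin{equation}\label{eq:exact}
V(\mu,\nu)=\cJ(\mu,\nu)+\int q_1\,\rmd(\nu-\mu).
\end{equation}
Continuity and growth of $V$ now follow from Lemma~\ref{lem:relaxed}. Every optimizer of \eqref{eq:SB} is calibrated to $v$ and has $Y_0=\nabla v_0(X_0)$. Its law is therefore unique, by Lemma~\ref{lem:unique}.

The identity \eqref{eq:exact} holds equally on every interval $[t,1]$. Applied to the pairs $(\delta_x,\eta)$, it shows that $Q_t(q_1-v_1)=q_1-v_t$ for every proper, convex, lower semicontinuous $v_1$. Thus \eqref{eq:v} agrees with \eqref{eq:vwh}, and Proposition~\ref{prop:dual} becomes \eqref{eq:SBd}. Assertion (iii) follows from Proposition~\ref{prop:reg} and Lemmas~\ref{lem:adjoint}--\ref{lem:confine}. Note that $Y$ is determined by $X$ through the second equation in \eqref{eq:adjoint}.

\emph{Part 2: the weak transport problem.} By \eqref{eq:exact}, we may replace $V$ and $C$ by $\cJ$ and $K$. For all $x$ and $\eta$,
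\begin{equation}\label{eq:pointwise}
K(x,\eta)+\int v_1\,\rmd\eta\ge v_0(x).
\end{equation}
Hence $\int K(x,\pi_x)\mu(\rmd x)\ge\cJ(\mu,\nu)$ for every $\pi\in\Cpl(\mu,\nu)$. Conversely, let $\mathcal G_m$ be finite $\sigma$-fields increasing to the one generated by $X_0$. By \ref{R1},
\[
K\bigl(\E[X_0\,|\,\mathcal G_m],\Law(X_1\,|\,\mathcal G_m)\bigr)\le\E\Bigl[\int_0^1j\,\rmd t\,\Big|\,\mathcal G_m\Bigr].
\]
Martingale convergence and the continuity of $K$ allow us to pass to the almost sure limit. Taking expectations then shows that $\Law(X_0,X_1)$ attains $\cJ(\mu,\nu)$. This proves \eqref{eq:SBw}.

For a given potential and a given $x$, at most one $\eta$ gives equality in \eqref{eq:pointwise}. Indeed, the optimal process from $\delta_x$ to such an $\eta$ is calibrated and has $Y_0=\nabla v_0(x)$, so Lemma~\ref{lem:unique} determines $\eta$. An optimal $\pi$ gives equality at $\eta=\pi_x$ for $\mu$-a.e.\ $x$, and is therefore unique.

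Now suppose that $\eta=\lambda\eta_0+(1-\lambda)\eta_1$ with $\lambda\in(0,1)$ and $K(x,\eta)=\lambda K(x,\eta_0)+(1-\lambda)K(x,\eta_1)$. For a potential that is optimal for $(\delta_x,\eta)$, both $\eta_0$ and $\eta_1$ give equality in \eqref{eq:pointwise}. So $\eta_0=\eta_1$, and $C(x,\cdot)$ is strictly convex.

\emph{Part 3: uniqueness of the dual optimizer.} Let $v'$ be a second optimal potential, with associated objects $w'$, $D'$, $S'$. The process $X$ is calibrated to both potentials, with the same adjoint process. By Proposition~\ref{prop:reg}, $v$ is smooth on the open set $\{(t,\nabla w_t(y)):(t,y)\in D\}$, and likewise for $v'$. Itô's formula gives $\rmd S=Y\cdot b\,\rmd B=\rmd S'$ on $(0,1)$. Both martingales are right-continuous at $0$. They are left-continuous at $1$, since their terminal values are $\cF_{1-}$-measurable. Hence, for fixed $t\in(0,1)$,
\begin{equation}\label{eq:diff}
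(v_1-v_1')(X_1)=(v_t-v_t')(X_t)=(w_t'-w_t)(Y_t)\qquad\text{a.s.}
\end{equation}

We claim that the support of $\Law(Y_t)$ contains $D_t$. Let $y\in D_t$, and let $y_0\in D_t$ belong to the support. For small $r$ and $\delta$, the closed $2r$-neighbourhood $T$ of the segment $[y_0,y]$ satisfies $[t-\delta,t]\times T\subset D$, and $\PP(|Y_{t-\delta}-y_0|<r)>0$. By Girsanov's theorem, there is an equivalent measure under which, on this event, $Y$ has the constant drift $(y-y_0)/\delta$ from time $t-\delta$ until it leaves $T$ or time $t$ is reached. For small $\delta$, its martingale part stays smaller than $r$ with conditional probability at least $\frac12$. Hence $\PP(|Y_t-y|<2r)>0$, which proves the claim.

The open convex sets $D_t$ and $D_t'$ thus have the same closure, so they coincide. Since $\nabla w_t(Y_t)=X_t=\nabla w_t'(Y_t)$, the difference $w_t-w_t'$ is constant on $D_t$. By \eqref{eq:diff}, $v_1-v_1'$ is $\nu$-a.e.\ constant. This completes the proof of (i)--(iii).

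\emph{Part 4: verification.} In the setting of (iv), Itô's formula and the case of equality in \eqref{eq:hjb} show that $S$ is a local martingale on $(0,1)$. By the bounds and the right-continuity in Lemma~\ref{lem:dpp}, $\E S_t=\int v_0\,\rmd\mu$ for all $t<1$.

The continuous functions $v_r-c(1-r)(1+|\cdot|^2)$ increase with $r$, and $X_t\to X_1$ in $L^2$. It follows that $\ell:=\lim_{r\uparrow1}\int v_r\,\rmd\nu$ exists in $(-\infty,\infty]$, and that $\liminf_{t\uparrow1}\E v_t(X_t)\ge\ell$. Hence $J(X)+\ell\le\int v_0\,\rmd\mu$.

Let $X'$ be any admissible process from $\mu$ to $\nu$, and compress it to $[0,r]$ as in \ref{R3}. Lemma~\ref{lem:dpp}(iii) and $r\uparrow1$ give $\int v_0\,\rmd\mu\le J(X')+\ell$. So $J(X)\le J(X')$.

\emph{Part 5: the variational formula.} Let $L$ and $\sigma$ be independent of $x$. Then $g=-a$, so the adjoint process of any calibrated control satisfies $\rmd Y=a\,\rmd t+\sigma\,\rmd B$. The inner infimum in \eqref{eq:SBv} equals
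\[
\mathcal I(\alpha):=\inf\E\Bigl[\int_0^1L(t,a'_t)\,\rmd t+\tfrac12|X_1'-Y_1'|^2\Bigr],
\]
where $\rmd Y'=a'\rmd t+\sigma\,\rmd B$, $Y_0'\sim\alpha$, and $X_1'\sim\nu$ is $\cF_1$-measurable. For each such pair, $X_t':=Y_t'+\E[X_1'-Y_1'\,|\,\cF_t]$ is a relaxed control with drift $a'$. The product rule gives
\begin{equation}\label{eq:homog}
J(X')=\E\int_0^1L(t,a_t')\,\rmd t+\E\bigl[q_1(Y_1')-X_1'\cdot Y_1'\bigr]-\E\bigl[q_1(Y_0')-X_0'\cdot Y_0'\bigr].
\end{equation}
The objective in $\mathcal I(\alpha)$ therefore equals
\begin{equation}\label{eq:objective}
J(X')+\int q_1\,\rmd(\nu+\alpha)-\E[X_0'\cdot Y_0'].
\end{equation}

Take $X'=X$ and $a'=a$. After enlarging $\cF_0$, couple $Y_0'\sim\alpha$ optimally with $X_0$. Then \eqref{eq:objective} equals $V(\mu,\nu)+\frac12\mathcal W_2^2(\mu,\alpha)$, and so
\begin{equation}\label{eq:upper}
\mathcal I(\alpha)-\tfrac12\mathcal W_2^2(\mu,\alpha)\le V(\mu,\nu).
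\end{equation}
If equality holds, this pair is optimal for $\mathcal I(\alpha)$. Varying the drift with $X_1$ fixed then gives
\[
\nabla_aL(t,a_t)=\E[X_1-Y_1'\,|\,\cF_t]=X_t-Y_t'\qquad\text{a.e.}
\]
By \eqref{eq:adjoint}, $Y'=Y$, and thus $\alpha=\alpha^\circ$.

Now let $\alpha=\alpha^\circ$. By Lemma~\ref{lem:dpp}(iii) and Young's inequality, \eqref{eq:objective} is at least
\[
\int(q_1-v_1)\,\rmd\nu+\int(q_1-w_0)\,\rmd\alpha^\circ ,
\]
with equality exactly when $X'$ is calibrated and $Y_0'\in\partial v_0(X_0')$. So $(X,Y)$ is optimal for $\mathcal I(\alpha^\circ)$. The coupling $(X_0,\nabla v_0(X_0))$ is optimal for $\mathcal W_2$, because $v_0$ is convex. Hence equality holds in \eqref{eq:upper} at $\alpha^\circ$, and $\rho^\circ$ attains the inner infimum.

Finally, let $\rho$ be any inner minimizer at $\alpha^\circ$. By Remark~\ref{rem:drift}, $V_{\rm drift}(\alpha^\circ,\rho)$ is attained. So $\rho=\Law(Y_1')$ for a pair that is optimal for $\mathcal I(\alpha^\circ)$. Then $X'$ is calibrated, its adjoint process is $Y'$, and Lemma~\ref{lem:unique} gives $\rho=\rho^\circ$.
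\end{proof}

\begin{remark}[The Brownian case]\label{rem:brownian}
Let $L$ and $\sigma$ be independent of $x$. Use \eqref{eq:homog} on $[t,1]$ with $Y'_t=y$, and optimize over $X_1'$ first. This gives
\[
h_t(y)=\sup_a\E\Bigl[h_1\Bigl(y+\int_t^1a_r\,\rmd r+\int_t^1\sigma(r)\,\rmd B_r\Bigr)-\int_t^1L(r,a_r)\,\rmd r\Bigr].
\]
In the Brownian case, the right-hand side is $\log\E\exp h_1(y+B_{1-t})$ by Föllmer's formula for the entropy \cite{Lehec}. With $\Box$ denoting infimal convolution, \eqref{eq:vwh} says that $h_1=-q_\beta\Box(-f)$ and $Q_0f=q_\beta\Box h_0$. Thus \eqref{eq:SBd} is the dual problem of \cite{HPT}, $V_{\rm drift}$ is the entropic transport cost, and $Y$ is the Föllmer process of $e^{h}$. Theorem~\ref{thm:main} therefore contains \cite[Theorem~3.1]{HPT}.
\end{remark}

\begin{remark}[Time-dependent and anisotropic weights]
Let $t\mapsto\Gamma_t$ be a smooth curve of invertible matrices. Suppose that the last bound in \ref{A1} holds for all second derivatives of $L$ in $(x,a)$. The substitution $\widetilde X_t=\Gamma_tX_t$ transforms the running cost $L+\frac12|\Gamma_t(b-\sigma)|^2$ into one of the form \eqref{eq:SB} satisfying \ref{A1} and \ref{A2}. Parts (i)--(iv) of the theorem thus cover these costs too, and in particular a time-dependent $\beta$. The new Lagrangian generally depends on the state, even if $L$ does not.
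\end{remark}

We end by showing that the invertibility of $\sigma$ cannot simply be omitted.

\begin{example}[Non-attainment for a degenerate reference]\label{ex:degenerate}
Let $L=\frac12|a|^2$, $\sigma=0$ and $\mu=\delta_0$, and let $\nu\ne\delta_0$ be centred. With $M_1=\int_0^1b\,\rmd B$, the cost of an admissible process is at least
\[
\tfrac12\E|X_1-M_1|^2+\tfrac\beta2\E|M_1|^2\ge\frac\beta{1+\beta}\int q_1\,\rmd\nu .
\]
This bound is the infimum. Indeed, let $\zeta\sim\nu$ be a function of $B_\eps$, reach $\zeta/(1+\beta)$ by a martingale at time $\eps$, and then move to $\zeta$ at constant speed. The cost tends to the bound as $\eps\to0$.

Equality would require $a_t=\beta M_1$ for a.e.\ $t$. Then $M_1$ would be $\cF_t$-measurable for all $t>0$, so that $M_1=\lim_{t\downarrow0}M_t=0$ and $X_1=0$. Hence \eqref{eq:SB} has no optimizer.
\end{example}

\appendix

\section{Auxiliary results and postponed proofs}\label{sec:aux}

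\begin{proof}[Proof of Lemma~\ref{lem:relaxed}]
Convexity follows by mixing. The lower bound follows from \eqref{eq:cost}. The upper bound follows by moving along straight lines to a terminal point drawn at time $0$.

\emph{Part 1: upper semicontinuity.} Let $(\xi,X)$ be a relaxed transport from $\mu$ to $\nu$, and let $(\mu',\nu')$ be close to $(\mu,\nu)$. Using independent randomizations at times $0$ and $1-\eps$, couple $\xi'\sim\mu'$ optimally with $\xi$, and $\zeta'\sim\nu'$ optimally with $X_1$. Move linearly from $\xi'$ to $\xi$ during $[0,\eps)$, run $X$ on $[\eps,1-\eps]$ as in \ref{R3}, and move linearly to $\zeta'$. This gives
\[
\cJ(\mu',\nu')\le J(X)+\omega(\eps)+\frac c\eps\bigl(\mathcal W_2^2(\mu,\mu')+\mathcal W_2^2(\nu,\nu')\bigr),
\]
where $\omega(\eps)\to0$ as $\eps\to0$, uniformly in $(\mu',\nu')$. Upper semicontinuity follows.

\emph{Part 2: lower semicontinuity and attainment.} Let $(\mu_n,\nu_n)\to(\mu,\nu)$, and let $(\xi^n,X^n)$ be relaxed transports from $\mu_n$ to $\nu_n$ such that $J(X^n)$ has a finite limit. It suffices to construct a relaxed transport from $\mu$ to $\nu$ with $J(X)\le\lim_nJ(X^n)$.

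Write $I^n:=\int_0^\cdot a^n\rmd t$, so that $X^n=\xi^n+I^n+\int_0^\cdot\sigma(t,X^n_t)\,\rmd B^n_t+\widetilde M^n$. By \eqref{eq:cost}, \ref{A1} and Gronwall's lemma, the quantities $\sup_t\E|X_t^n|^2$, $\E\int_0^1|a^n_t|^2\rmd t$ and $\E|M_1^n|^2$ are bounded in $n$. Orthogonality of martingale increments gives
\[
\E\int_0^1\!\!\int_0^1\frac{|M^n_t-M^n_s|^2}{|t-s|^{3/2}}\,\rmd s\,\rmd t\le c\,\E|M^n_1|^2 .
\]
The embeddings $H^{1/4}(0,1)\subset L^2(0,1)$ and $H^1(0,1)\subset C[0,1]$ are compact. Passing to a subsequence and using Skorokhod's representation, we may therefore assume that
\[
(\xi^n,M_1^n,I^n,B^n,M^n)\longrightarrow(\xi,\zeta,I,B,\widehat M)\quad\text{a.s.\ in }\Rd\times\Rd\times C[0,1]\times C[0,1]\times L^2(0,1).
\]
By Fatou's lemma, $I=\int_0^\cdot a\,\rmd t$ with $\E\int_0^1|a_t|^2\rmd t<\infty$, and $\zeta\in L^2$.

Let $\mathcal G_t$ be generated by $\xi$ and the paths of $I$, $B$ and $\int_0^\cdot\widehat M\,\rmd r$ up to time $t$. Independence of the increments passes to the limit, so $B$ is a Brownian motion for this filtration. By uniform integrability, $\E[\zeta\,|\,\xi]=\xi$ and
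\[
\E[\zeta\,|\,\mathcal G_t]=\E\Bigl[\frac1\delta\int_t^{t+\delta}\widehat M_r\,\rmd r\,\Big|\,\mathcal G_t\Bigr],\qquad0<\delta<1-t .
\]
Lebesgue's differentiation theorem gives $\widehat M_t=\E[\zeta\,|\,\mathcal G_t]$ for a.e.\ $t$. Let $(\cF_t)$ be the usual augmentation of $(\mathcal G_t)$, with $\zeta$ adjoined at time $1$. The càdlàg martingale $M_t:=\E[\zeta\,|\,\cF_t]$ equals $\widehat M$ almost everywhere. Hence $\xi$ and $X:=I+M$ form a relaxed transport from $\mu$ to $\nu$, and $X^n\to X$ in $L^2(0,1)$ almost surely.

It remains to pass to the limit on the right-hand side of \eqref{eq:cost}. The integrand $L$ is nonnegative, continuous and convex in $a$. By \cite{Ioffe}, $\int L\,\rmd t$ is therefore lower semicontinuous under strong $L^2$-convergence of the state and weak $L^2$-convergence of the drift. For a fixed path, \ref{A1} gives this weak convergence along every subsequence on which $\int L\,\rmd t$ is bounded. Fatou's lemma then handles the first term.

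For the second term, let $\Pi_m$ replace a function on each interval $[i/m,(i+1)/m)$ by its mean over the preceding interval, and by zero on the first one. Then $\int_0^1\Pi_m\sigma(\cdot,X^n)\,\rmd B^n$ is a continuous function of $(X^n,B^n)$. As $m\to\infty$, $\Pi_m$ tends to the identity uniformly on compact subsets of $L^2(0,1)$, and the laws of $\sigma(\cdot,X^n)$ are tight in this space. So these integrals converge in probability to $\int_0^1\sigma(t,X_t^n)\,\rmd B_t^n$, uniformly in $n$. The same approximation applies to $(X,B)$. Consequently $\widetilde M^n_1\to\widetilde M_1$ in law, and $\E|\widetilde M_1|^2\le\liminf_n\E|\widetilde M_1^n|^2$.
\end{proof}

\begin{remark}\label{rem:drift}
The competitors for $V_{\rm drift}(\alpha,\rho)$ of finite cost are the relaxed transports from $\alpha$ to $\rho$ with $\widetilde M_1=0$. This property passes to the limit in Part~2. Hence $V_{\rm drift}(\alpha,\rho)$ is attained whenever it is finite.
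\end{remark}

\begin{thebibliography}{99}

\bibitem{PDE} A.~Alouadi, P.~Henry-Labordère, G.~Loeper, O.~Mazhar, H.~Pham, N.~Touzi, \emph{A PDE derivation of the Schrödinger--Bass bridge}, arXiv:2601.17863 (2026).

\bibitem{Light} A.~Alouadi, P.~Henry-Labordère, G.~Loeper, O.~Mazhar, H.~Pham, N.~Touzi, \emph{LightSBB-M: Bridging Schrödinger and Bass for generative diffusion modeling}, arXiv:2601.19312 (2026).

\bibitem{BBHK} J.~Backhoff-Veraguas, M.~Beiglböck, M.~Huesmann, S.~Källblad, \emph{Martingale Benamou--Brenier: a probabilistic perspective}, Ann. Probab. 48 (2020), 2258--2289.

\bibitem{Bismut} J.-M.~Bismut, \emph{Conjugate convex functions in optimal stochastic control}, J. Math. Anal. Appl. 44 (1973), 384--404.

\bibitem{CEF} M.~C.~Cerutti, L.~Escauriaza, E.~B.~Fabes, \emph{Uniqueness for some diffusions with discontinuous coefficients}, Ann. Probab. 19 (1991), 525--537.

\bibitem{CCLR} J.-F.~Chassagneux, S.~Crépey, G.~Loeper, J.~Ruelland, \emph{Well-posedness of semimartingale optimal transport with partial marginal constraints for model calibration}, arXiv:2611.17902 (2026).

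\bibitem{FGG} S.~Federico, P.~Gassiat, F.~Gozzi, \emph{Utility maximization with current utility on the wealth: regularity of solutions to the HJB equation}, Finance Stoch. 19 (2015), 415--448.

\bibitem{GRST} N.~Gozlan, C.~Roberto, P.-M.~Samson, P.~Tetali, \emph{Kantorovich duality for general transport costs and applications}, J. Funct. Anal. 273 (2017), 3327--3405.

\bibitem{GL} I.~Guo, G.~Loeper, \emph{Path dependent optimal transport and model calibration on exotic derivatives}, Ann. Appl. Probab. 31 (2021), 1232--1263.

\bibitem{HPT} M.~Hasenbichler, G.~Pammer, S.~Thonhauser, \emph{A weak transport approach to the Schrödinger--Bass bridge}, arXiv:2604.02312 (2026).

\bibitem{HLMPT} P.~Henry-Labordère, G.~Loeper, O.~Mazhar, H.~Pham, N.~Touzi, \emph{Bridging Schrödinger and Bass: a semimartingale optimal transport problem with diffusion control}, arXiv:2603.27712 (2026).

\bibitem{HT} C.~Hernández, L.~Tangpi, \emph{Optimal transportation under McKean--Vlasov dynamics}, arXiv:2610.17626 (2026).

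\bibitem{HL} B.~Hou, Z.~Liu, \emph{Semimartingale optimal transport with jumps: a general framework and equivalent formulations}, arXiv:2606.27078 (2026).

\bibitem{Ioffe} A.~D.~Ioffe, \emph{On lower semicontinuity of integral functionals. I}, SIAM J. Control Optim. 15 (1977), 521--538.

\bibitem{Kechris} A.~S.~Kechris, \emph{Classical descriptive set theory}, Springer, 1995.

\bibitem{KS} N.~V.~Krylov, M.~V.~Safonov, \emph{A certain property of solutions of parabolic equations with measurable coefficients}, Math. USSR-Izv. 16 (1981), 151--164.

\bibitem{LSU} O.~A.~Ladyzhenskaya, V.~A.~Solonnikov, N.~N.~Ural'tseva, \emph{Linear and quasi-linear equations of parabolic type}, American Mathematical Society, 1968.

\bibitem{Lehec} J.~Lehec, \emph{Representation formula for the entropy and functional inequalities}, Ann. Inst. Henri Poincaré Probab. Stat. 49 (2013), 885--899.

\bibitem{Leonard} C.~Léonard, \emph{A survey of the Schrödinger problem and some of its connections with optimal transport}, Discrete Contin. Dyn. Syst. 34 (2014), 1533--1574.

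\bibitem{Loeper} G.~Loeper, \emph{Option pricing with linear market impact and nonlinear Black--Scholes equations}, Ann. Appl. Probab. 28 (2018), 2664--2726.

\bibitem{Marini} A.~Marini, \emph{$q_x$-Bass martingales: optimality, existence and convergence}, arXiv:2610.20920 (2026).

\bibitem{MZ} P.-A.~Meyer, W.~A.~Zheng, \emph{Tightness criteria for laws of semimartingales}, Ann. Inst. Henri Poincaré Probab. Statist. 20 (1984), 353--372.

\bibitem{MT} T.~Mikami, M.~Thieullen, \emph{Duality theorem for the stochastic optimal control problem}, Stochastic Process. Appl. 116 (2006), 1815--1835.

\bibitem{RW} R.~T.~Rockafellar, R.~J.-B.~Wets, \emph{Variational analysis}, Springer, 1998.

\bibitem{TT} X.~Tan, N.~Touzi, \emph{Optimal transportation under controlled stochastic dynamics}, Ann. Probab. 41 (2013), 3201--3240.

\bibitem{Zajicek} L.~Zaj\'{\i}\v{c}ek, \emph{On the differentiation of convex functions in finite and infinite dimensional spaces}, Czechoslovak Math. J. 29 (1979), 340--348.

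\end{thebibliography}

\end{document}
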